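# Peer Effects with Peers Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the group interactions model when some individuals are absent from the data and group sizes are unknown. Rose and Yu (2021) identify the peer effects if everyone has the same probability of being observed and group size is bounded. We remove the bound and allow the probability to be an unknown function of individual characteristics. If sorting into groups is non-negative, the condition for identification is then exactly the one which applies with complete data. This holds for a continuous characteristic when groups have at least two members, and for any characteristic when they have at least three. We also give conditions which allow for groups of one, arbitrary sorting, or sampling rates that vary across groups. For a common inclusion probability we propose a closed-form estimator which converges at the parametric rate.

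**Key words:** Peer effects, missing at random, unknown group size, thinning

## 1. Introduction

With group fixed effects, peer effects are identified from variation in group size. An individual level survey seldom records group size, and the number of respondents in a group understates it. Proposition 1(2) of Rose and Yu (2021) shows that identification is still possible. It requires three distinct sizes and that the endogenous and contextual effects do not cancel, as one would with complete data. It also requires a common inclusion probability, bounded group size, and no groups of one.

The common inclusion probability is the most restrictive of these conditions, since response rates typically vary with age, income or ability. Rose and Yu discuss such variation and set it aside. The distribution of the number of respondents then depends on the characteristics of the non-respondents, about whom nothing is known.

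Our main result, Proposition 1, overcomes this difficulty. The inclusion probability may be any unknown function of individual characteristics which is bounded away from zero. Group size may be unbounded, need have no moments, and may depend on the characteristics. The main restriction is that sorting is non-negative, which holds whenever characteristics are i.i.d. given some, possibly unobserved, group level variable. For a common inclusion probability we need no restriction on sorting, so the result of Rose and Yu is a special case. The proof does not recover the inclusion probabilities, which need not be identified.

We then consider other cases which Rose and Yu regard as obstacles to identification. Proposition 2 allows groups of one and arbitrary sorting. Proposition 3 allows sampling rates which depend on group size or on unobserved group heterogeneity. Proposition 4 provides an estimator which does not involve the distribution of group size.

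### 1.1. Related literature

Identification through group size is due to Lee (2007), Bramoullé et al. (2009) and Davezies et al. (2009). The last of these permits missing members if the true size is known. Sojourner (2013) treats missing characteristics of known peers. Lewbel et al. (2023), Boucher and Houndetoungan (2025) and Sun and Zhang (2026) treat missing links, and Yauck (2022) corrects for node sampling using reported degrees.

The closest work is Rose and Yu (2021), which to our knowledge has the strongest existing result for this model when neither the missing individuals nor their number is observed. We take two ideas from it. One is that differencing within the observed group reduces the problem to one of unknown group size. The other is that the absence of groups of one is informative about sampling.

Independent sampling is known as thinning in the theory of point processes. Its injectivity for known probabilities (Lemma 1) is classical, and Hohn and Veitch (2006) invert it by analytic continuation. Identities linking deleted and retained points appear in Rafler (2017) and Cronie et al. (2021). Using such an identity to eliminate a mixing distribution is the idea of Robbins (1956). Our contribution is to combine these tools with the form of the peer effects model when the probabilities are unknown.

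## 2. Model

Groups are i.i.d. A group has $M\geq1$ members with characteristics $\mathbf w=(w_1,\dots,w_M)$. Members are labelled at random, so $\mathbf w$ is exchangeable given $M$. Each $w_i=(x_i,z_i)$ lies in a Borel subset $W$ of a Euclidean space. The scalar $x_i$ enters the outcome equation, and the optional $z_i$ contains other determinants of sampling. For $M\geq2$,

$$y_i=\alpha+\frac{\beta}{M-1}\sum_{j\ne i}y_j+\frac{\delta}{M-1}\sum_{j\neq i}x_j+\gamma x_i+\epsilon_i,\qquad|\beta|<1. \tag{2.1}$$

The group effect $\alpha$ is unrestricted, as is the outcome when $M=1$. Let $s_i\in\{0,1\}$ indicate that $i$ is observed. Like Rose and Yu, we maintain

$$\mathbb E[\epsilon_i\mid\alpha,M,\mathbf w,\mathbf s]=0,$$

and we suppose that the conditional means below exist.

Write $\theta=(\gamma,\beta,\delta)$ and $\kappa=\gamma\beta+\delta$. Differencing (2.1) gives

$$y_i-y_j=\pi(M)(x_i-x_j)+\frac{M-1}{M-1+\beta}(\epsilon_i-\epsilon_j),\qquad \pi(m)\triangleq\gamma-\frac{\kappa}{m-1+\beta}. \tag{2.2}$$

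Tildes denote a second set of parameters. We use the following well known fact repeatedly.

**Three-size property.** *If $\kappa\ne0$ and $\pi=\tilde\pi$ at three sizes, then $\theta=\tilde\theta$.*

Indeed, the numerator of $\pi-\tilde\pi$ has degree at most two, so the two rational functions coincide. Their pole, residue and limit give $\beta$, $\kappa$ and $\gamma$. By invariance of domain, the map from $\theta$ to three values of $\pi$ is therefore open on $\{\kappa\neq0\}$.

## 3. (Possibly) Incomplete Groups

Let $N=\sum_is_i$, and let $\mathbf w_o$ list the characteristics of the observed members. When $N\geq1$ the researcher sees $\mathbf w_o$ and the corresponding outcomes. Groups with $N=0$ leave no record. For observed $i$ and $j$,

$$\mathbb E[y_i-y_j\mid\mathbf w_o]=(x_i-x_j)\varphi(\mathbf w_o),\qquad\varphi(\mathbf w_o)\triangleq\mathbb E[\pi(M)\mid\mathbf w_o].$$

Let $V$ be the set of lists in which $x$ takes at least two values, and $V_n$ those of length $n$. The *reduced form* consists of the law of $\mathbf w_o$ given $N\geq1$ and the function $\varphi$ on $V$. The *informative sizes* are

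$$\mathcal M=\{m:\mathbb P[M=m,\ \mathbf w\in V]>0\}.$$

If $M\geq2$ and there is within-group variation at every size, $\mathcal M$ is the support of $M$.

A *structure* comprises $\theta$ and the law of $(M,\mathbf w,\mathbf s,\alpha,\boldsymbol\epsilon)$. Following Rose and Yu, $\theta$ is *point identified* in a class of structures if every structure in the class with the same reduced form has the same $\theta$. This implies identification from the law of the data. Statements of non-identification refer to the reduced form.

Three examples show what can go wrong. In each, $\kappa\ne0$ and the $x_i$ are i.i.d., continuous and independent of $(M,\mathbf z,\mathbf s)$. In each, $\varphi$ depends only on $N$.

**Example 1 - Uncorrelated sampling.** Assumption 3 of Rose and Yu asks only that the $s_i$ have a common mean and be uncorrelated. Their proof uses a binomial law for $N$, which does not follow, and the distinction matters.

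Let $M$ be uniform on $\{2,3,4\}$ and the $s_i$ be independent fair coins. For $n=0,1,2,3$, add $\eta(1,-3,3,-1)$ to $\mathbb P[M=3,N=n]$ and subtract it from $\mathbb P[M=4,N=n]$. Draw the observed set uniformly given $(M,N)$. A third difference annihilates $1$, $n$ and $n^2$, so the law of $M$ and the conditional means and covariances of the $s_i$ are unchanged. The law of $N$ is also unchanged.

The vector $(\varphi(n))_{n=2}^4$ is an invertible triangular transformation of $(\pi(m))_{m=2}^4$, continuous in $\eta$. By openness, for small $\eta\neq0$ some $\tilde\theta$ reproduces the original $\varphi$. It differs from $\theta$, because at $\theta$ the perturbation changes $\mathbb P[N=3]\varphi(3)$ by $\eta(\pi(4)-\pi(3))\ne0$. We therefore read their assumption as one of independence.

**Example 2 - Negative sorting.** Every group has exactly $k\geq2$ leaders ($z_i=1$) and, each with positive probability, zero, one or two followers ($z_i=0$). Leaders are always observed, and followers independently with probability $r<1$. As $r\to1$, $\varphi\to\pi$ on $\{k,k+1,k+2\}$. Hence for $r$ near one, some $\tilde\theta$ has $\tilde\pi=\varphi$ on this set. Treating the observed groups as complete, with parameter $\tilde\theta$, gives the same reduced form. Yet $\tilde\theta\ne\theta$, since $\varphi(k+1)$ lies strictly between $\pi(k+1)$ and $\pi(k+2)$.

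**Example 3 - Groups of one.** Let $\beta=0$ and $\mathbb P[M=m]\propto t^m/m$ for $m\geq1$, with $t\in(0,1)$. Sample independently with probability $\rho<1$ and put $r=t(1-\rho)$. Then

$$\mathbb P[M=m\mid N=n]=\binom{m-1}{n-1}r^{m-n}(1-r)^n,\qquad\varphi(n)=\gamma-\frac{(1-r)\delta}{n-1}.$$

This is also the reduced form of complete groups with contextual effect $(1-r)\delta$.

## 4. Identification

### 4.1. Missing at random

**Assumption 1 (Missing at random).** *Given $(M,\mathbf w)$, the $s_i$ are independent with $\mathbb P[s_i=1\mid M,\mathbf w]=\rho(w_i)$, where $\rho:W\to(0,1]$ is an unknown measurable function with $\inf\rho>0$.*

**Assumption 2 (Non-negative sorting).** *For every $m\geq3$ in the support of $M$ and every bounded measurable $f$, almost surely*

$$\mathbb{COV}[f(w_1),f(w_2)\mid M=m,w_3,\dots,w_m]\geq0.$$

Suppose that each group draws a distribution $F$, arbitrarily related to $M$ and $\alpha$, and that the $w_i$ are i.i.d. from $F$ given $(F,M)$. The covariance is then the conditional variance of $\int f\,dF$, so Assumption 2 holds. This covers both random assignment and sorting on unobserved group attributes. The assumption excludes quotas such as that in Example 2.

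**Proposition 1.** *Consider the class of structures satisfying Assumption 1 and a given one of the following conditions.*

1. *$\rho$ is constant and $M\geq2$.*
2. *Assumption 2 holds, $M\geq2$, and $x_1,\dots,x_M$ are almost surely distinct.*
3. *Assumption 2 holds and $\mathbb P[M=2]=0$, as is the case when $M\geq3$.*

*In each class, $(\gamma,\beta,\delta)$ are point identified if and only if $\gamma\beta+\delta\neq0$ and $\mathcal M$ has at least three elements.*

Proposition 1(2) of Rose and Yu is result 1 with $M$ bounded. Results 2 and 3 replace their unknown constant by an unknown function. Result 3 permits discrete characteristics. Example 2, with $k=2$ and $k=3$, shows that Assumption 2 cannot be deleted from either result. Example 3 shows that $M\geq2$ cannot be deleted from result 1.

The intuition is as follows. If two different values of $\theta$ explain the same data, then the distribution of the members of groups of some size $m$ must be obtainable from that of size $m+1$, by reweighting and removing one member. Non-negative sorting forces the same relation between sizes $m-1$ and $m$, and so on down to size two. This is impossible if there are no groups of two. Otherwise, one further step shows that one of the two structures must contain groups of one.

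### 4.2. Arbitrary sorting and groups of one

The relation just described also provides a criterion which needs Assumption 1 alone. Call $m\in\mathcal M$ *separated* if there is no bounded measurable $f$ such that, for all Borel $E\subseteq V_m$,

$$\mathbb P[M=m,\ \mathbf w\in E]=\mathbb E\big[f(w_{m+1})\,\mathbf 1\{M=m+1,\ (w_1,\dots,w_m)\in E\}\big]. \tag{4.1}$$

**Proposition 2.** *In the class of all structures satisfying Assumption 1, $(\gamma,\beta,\delta)$ are point identified if $\gamma\beta+\delta\ne0$ and three sizes are separated.*

Any $m\in\mathcal M$ with $m+1\notin\mathcal M$ is separated. Separation is also generic in the following sense. Let $w_i=x_i$ take $d\geq4$ values. The symmetric measures on $V_m$ form a space of dimension $\binom{m+d-1}{m}-d\geq d(d-1)/2>d$, whereas the right side of (4.1) ranges over a space of dimension at most $d$. Whatever the composition of groups of size $m+1$, Lebesgue almost every law for groups of size $m$ therefore makes $m$ separated.

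### 4.3. Sampling rates which vary across groups

We now let sampling depend on the group instead of the individual.

**Assumption 3 (Exchangeable sampling).** *The law of $N$ given $(M,\mathbf w)$ depends only on $M$, and $\mathbb P[N=m\mid M=m]>0$ on the support of $M$. Given $(M,\mathbf w,N)$, all sets of $N$ members are equally likely to be observed.*

This allows an unknown rate $\rho(M)$, a random group-specific rate whose law depends on $M$, and dependence between the $s_i$. Example 1 shows that a further condition is needed. Let $H_m$ be the law of $(w_1,w_2)$ given $M=m$, restricted to $V_2$.

**Proposition 3.** *In the class of structures satisfying Assumption 3, $(\gamma,\beta,\delta)$ are point identified if $\gamma\beta+\delta\neq0$, $3\leq|\mathcal M|<\infty$, and the measures $H_m$ for the three largest $m\in\mathcal M$ are linearly independent.*

If the $w_i$ are i.i.d. given $M$ and $x_i$ is continuous, it suffices that their laws $F,F',F''$ at these three sizes be distinct. To see this, take bounded $f,g$ with $\int f\,dF'=\int g\,dF''=0$ and non-zero integrals under $F$. Integrating $f(w_1)g(w_2)$ isolates the coefficient of $F\otimes F$ in any linear relation, and the other two coefficients are treated alike.

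## 5. Estimation

Let $\rho$ be constant and put $a=(1-\rho)/\rho$. The GMM estimator of Rose and Yu has a parameter for each possible group size, unless the size distribution is restricted parametrically. These parameters can be eliminated. For $n\geq2$, with sums over observed pairs, define

$$A_n=\mathbb E\Big[\mathbf 1\{N=n\}\sum_{i<j}|x_i-x_j|\ \Big|\ N\geq1\Big],$$

$$B_n=\mathbb E\Big[\mathbf 1\{N=n\}\sum_{i<j}\operatorname{sgn}(x_i-x_j)(y_i-y_j)\ \Big|\ N\geq1\Big].$$

We show that

$$B_n=\mathbf r_n'(\gamma,\beta,\delta,a,a\gamma)',\qquad\mathbf r_n\triangleq\Big(A_n,\ \frac{-B_n}{n-1},\ \frac{-A_n}{n-1},\ -B_{n+1},\ A_{n+1}\Big)'. \tag{5.1}$$

To estimate the parameters, replace $A_n$ and $B_n$ by averages over the $G$ observed groups and apply ordinary least squares to (5.1) for $n=2,\dots,K$. To state the rank condition, let

$$v_m=\mathbb E\Big[\mathbf 1\{M=m\}\sum_{i<j\leq m}|x_i-x_j|\Big],\qquad u_m=\frac{v_m}{m-1+\beta}.$$

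**Proposition 4.** *Suppose that Assumption 1 holds with constant $\rho$, $\gamma\beta+\delta\neq0$, $\mathbb E[x_1^2]<\infty$, and $\mathbb E[\epsilon_i^2\mid M,\mathbf w,\mathbf s]$ is bounded. Group size may be unbounded and may equal one.*

1. *Equation (5.1) holds. The $\mathbf r_n$ span $\mathbb R^5$ if and only if there are no polynomials $p,q$, not both zero, with $\deg p\leq2$, $\deg q\leq1$ and*
$$p(m)u_m=(m-1)q(m)u_{m+1}\quad\text{for all }m\geq2.$$
2. *If the $\mathbf r_n$ span $\mathbb R^5$, the estimator is consistent and $\sqrt G$-asymptotically normal for every sufficiently large fixed $K$.*
3. *For any $\beta$ and any $\mathcal M$ with at least five elements, the $\mathbf r_n$ span $\mathbb R^5$ outside the zero set of a non-zero polynomial in finitely many of the $v_m$, $m\in\mathcal M$.*

## 6. Conclusion

Peer effects can be identified from an individual level sample in which response depends on characteristics in an unknown way and group size is unbounded. In the settings of Proposition 1, the condition is the same as with complete groups.

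Some questions remain. If $\rho$ is not constant, $x$ has ties and groups of two are possible, we have only the sufficient condition of Proposition 2. Our results concern a scalar $x_i$, and our estimator requires a common inclusion probability. We have not studied its finite sample performance.

## Appendix

### Notation and lemmas

Let $\nu=(\nu_m)_{m\geq0}$, where *level* $\nu_m$ is a finite symmetric signed measure on $W^m$. Call $\nu$ *tempered* if the total variation $\|\nu_m\|$ grows at most polynomially in $m$. For bounded measurable $f$ define

$$(L\nu)_m=m\nu_m,\qquad(D_f\nu)_m=\prod_{i=1}^mf(w_i)\,\nu_m,$$

$$(T_f\nu)_m(E)=(m+1)\int_{E\times W}f(w_{m+1})\,d\nu_{m+1}.$$

These operators preserve temperedness. The $T_f$ are linear in $f$ and commute with one another. Directly from the definitions,

$$T_fD_g=D_gT_{fg},\qquad LD_g=D_gL,\qquad LT_f^k=T_f^k(L-k).$$

For $\rho$ as in Assumption 1, put $S_\rho=D_\rho\exp(T_{1-\rho})$. For tempered $\nu$ the exponential series converges at each level, because

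$$\frac{\|(T_{1-\rho}^k\nu)_n\|}{k!}\leq\binom{n+k}{k}(1-\inf\rho)^k\|\nu_{n+k}\|. \tag{A.1}$$

Its $k$th term sums over the choices of $k$ missing members. Thus $S_\rho$ is the Markov kernel which takes the law of $\mathbf w$ to that of $\mathbf w_o$.

Given a second such function $\tilde\rho$, set

$$\tilde a=1/\tilde\rho-1,\qquad\tau=\rho/\tilde\rho-1,\qquad T=T_\tau,\qquad D=D_{1+\tau}.$$

Both $\tilde a$ and $\tau$ are bounded, and $1+\tau\geq\inf\rho>0$. The rules above give $LS_\rho=S_\rho(L-T_{1-\rho})$ and $T_{\tilde a}S_\rho=S_\rho T_{\rho\tilde a}$. Since $\rho\tilde a-(1-\rho)=\tau$, we have, on tempered sequences,

$$(L+T_{\tilde a})S_\rho=S_\rho(L+T),\qquad(L+T_{\tilde a})S_{\tilde\rho}=S_{\tilde\rho}L. \tag{A.2}$$

Since $\tilde\rho(1+\tau)=\rho$ and $(1-\tilde\rho)(1+\tau)-\tau=1-\rho$, we also have

$$S_{\tilde\rho}De^{-T}\nu=S_\rho\nu\quad\text{if }\nu\text{ has finitely many non-zero levels.} \tag{A.3}$$

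Let $U$ be $V$, the set of non-empty lists, or the set of all lists. Appending an entry to a list in $U$ gives a list in $U$. Hence, for each operator above, the restriction of the image of $\nu$ to $U$ depends only on the restriction of $\nu$ to $U$.

**Lemma 1.** *If $\nu$ is tempered and $S_\rho\nu=0$ on $U$, then $\nu=0$ on $U$.*

**Proof.** Since $\rho>0$, $\mu=\exp(T_{1-\rho})\nu$ vanishes on $U$. Fix a Borel set $E\subseteq U\cap W^n$ and let

$$\Psi(t)=\sum_{k\geq0}\frac{t^k}{k!}(T_{1-\rho}^k\nu)_n(E).$$

By (A.1) the radius of convergence exceeds one. Termwise differentiation gives $\Psi^{(j)}(1)=(T^j_{1-\rho}\mu)_n(E)=0$ for all $j\geq0$. So $\Psi$ vanishes identically, and $\nu_n(E)=\Psi(0)=0$. ∎

Now take two structures which satisfy Assumption 1 and have the same reduced form. Let $Q_m(E)=\mathbb P[M=m,\mathbf w\in E]$, and define $\tilde Q$ likewise. Multiply $\tilde Q$ by a positive constant to account for the conditioning on $N\geq1$. Then

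$$S_\rho Q=S_{\tilde\rho}\tilde Q\ \text{ on non-empty lists},\qquad S_\rho\pi(L)Q=S_{\tilde\rho}\tilde\pi(L)\tilde Q\ \text{ on }V. \tag{A.4}$$

Here $\pi(L)$ multiplies level $m\geq2$ by $\pi(m)$. Lower levels are irrelevant on $V$.

**Lemma 2.** *For all $m\geq2$,*

$$(m-1+\tilde\beta)\big(\pi(m)-\tilde\pi(m)\big)Q_m=\big(\tilde\gamma-\pi(m+1)\big)(TQ)_m\quad\text{on }V_m.$$

**Proof.** By (A.4),

$$S_\rho(\tilde\gamma-\pi(L))Q=S_{\tilde\rho}(\tilde\gamma-\tilde\pi(L))\tilde Q\quad\text{on }V.$$

Apply $L+T_{\tilde a}+\tilde\beta-1$ to both sides and use (A.2). Because $(m-1+\tilde\beta)(\tilde\gamma-\tilde\pi(m))=\tilde\kappa$, the right side becomes $\tilde\kappa S_{\tilde\rho}\tilde Q=\tilde\kappa S_\rho Q$. Therefore

$$S_\rho\Big[(L+T+\tilde\beta-1)(\tilde\gamma-\pi(L))Q-\tilde\kappa Q\Big]=0\quad\text{on }V.$$

The bracket is tempered, so it vanishes on $V$ by Lemma 1. Its level $m$ is

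$$(m-1+\tilde\beta)(\tilde\pi(m)-\pi(m))Q_m+(\tilde\gamma-\pi(m+1))(TQ)_m.\qquad∎$$

**Lemma 3.** *If $\kappa\neq0$ and $|\mathcal M|\geq2$, then $\kappa\tilde\kappa>0$. If $\mathcal M$ is unbounded, then also $\gamma=\tilde\gamma$.*

**Proof.** Any group is completely observed with positive probability, and $\mathbf w_o\in V$ implies $\mathbf w\in V$. So $\sup\mathcal M$ is the supremum of the $n$ with $\mathbb P[\mathbf w_o\in V_n]>0$, which is the same in both structures.

Suppose that it is infinite. Almost everywhere on $V_n$ we have $|\varphi-\gamma|\leq|\kappa|/(n-1+\beta)$, and likewise with tildes. Letting $n\to\infty$ gives $\gamma=\tilde\gamma$. Then $\gamma-\varphi$ has the sign of both $\kappa$ and $\tilde\kappa$.

Suppose that it is $\bar m<\infty$. On $V_{\bar m}$ we have $\pi(\bar m)=\varphi=\tilde\pi(\bar m)$. Since $\mathcal M$ contains a smaller size, $\mathbb E[\pi(\bar m)-\varphi\mid\mathbf w_o\in V]$ is non-zero with the sign of $\kappa$. Computed in the second structure, the same number is zero or has the sign of $\tilde\kappa$. ∎

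### Proof of Proposition 1

*Necessity.* If $\kappa=0$, then $\tilde\theta=(\gamma,\tilde\beta,-\gamma\tilde\beta)$ gives $\tilde\pi=\pi$ for every $\tilde\beta$. If $|\mathcal M|\leq2$, then for every $\tilde\beta$ the equations $\tilde\pi=\pi$ on $\mathcal M$ are linear in $(\tilde\gamma,\tilde\kappa)$ and have a solution. In either case, changing $\theta$ alone preserves the class and the reduced form.

For sufficiency, let $\kappa\neq0$ and $|\mathcal M|\geq3$, and take a second structure in the same class satisfying (A.4).

*Result 1.* If $\rho<\tilde\rho$, then $S_\rho=S_{\tilde\rho}S_{\rho/\tilde\rho}$. Lemma 1 gives $\tilde Q=S_{\rho/\tilde\rho}Q$ on non-empty lists. This has positive mass at level one, contradicting $\tilde Q_1=0$. By symmetry $\rho=\tilde\rho$, so $T=0$. Lemma 2 gives $\pi=\tilde\pi$ on $\mathcal M$, and the three-size property gives $\theta=\tilde\theta$.

*Results 2 and 3.* Suppose that $\theta\neq\tilde\theta$. By Lemma 3, $\kappa\tilde\kappa>0$. Exchanging the structures if necessary, we may assume

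$$\kappa(\tilde\gamma-\gamma)\geq0. \tag{A.5}$$

After this exchange, at least one of $\mathcal M$ and $\tilde{\mathcal M}$ has three or more elements, which is all we use. By (A.5), $\tilde\gamma-\pi(m+1)=\tilde\gamma-\gamma+\kappa/(m+\beta)$ is non-zero with the sign of $\kappa$. Lemma 2 becomes

$$(TQ)_m=c_mQ_m\ \text{ on }V_m,\qquad c_m=\frac{(m-1+\tilde\beta)(\pi(m)-\tilde\pi(m))}{\tilde\gamma-\pi(m+1)}. \tag{A.6}$$

Call $m\geq2$ *active* if $m\in\mathcal M$ and $c_m\neq0$.

**Step 1: some size is active.** Suppose not. Then $TQ=0$ on $V$ and $\pi=\tilde\pi$ on $\mathcal M$. The three-size property gives $|\mathcal M|\leq2$, so $Q$ agrees on $V$ with a truncation to finitely many levels. By (A.3), (A.4) and Lemma 1,

$$\tilde Q=De^{-T}Q=DQ\quad\text{on }V.$$

Hence $\tilde{\mathcal M}=\mathcal M$, and neither set has three elements. This is a contradiction.

**Step 2: size two is active, and $c_m$ has the same sign at all active sizes.** Let $m$ be active. By (A.6), $q\triangleq\mathbb P[M=m+1]>0$. We consider two cases together.

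- If $m\geq3$, take $E=V_{m-1}$. Then $E\times W\subseteq V_m$, and exchangeability gives $Q_m(E\times W)\geq Q_m(\{x_1\neq x_2\})>0$.
- If $m=2$, we are in class 2, and we take $E=W$. Both $Q_2$ and $(TQ)_2$ are carried by $V_2$.

In both cases $(TQ)_m=c_mQ_m$ on $E\times W$, and $Q_m(E\times W)>0$.

Let $\mathbb E_*$ denote expectation given $M=m+1$. Let $\mathbf 1_E$ indicate $(w_1,\dots,w_{m-1})\in E$, and put

$$h=\mathbb E_*[\tau(w_{m+1})\mid w_1,\dots,w_{m-1}].$$

Then

$$(m+1)q\,\mathbb E_*[\mathbf 1_Eh]=(TQ)_m(E\times W)=c_mQ_m(E\times W)\neq0,$$

so $\mathbb E_*[\mathbf 1_Eh^2]>0$. Using (A.6), and then Assumption 2 with exchangeability,

$$\begin{aligned}c_m(TQ)_{m-1}(E)&=(T^2Q)_{m-1}(E)\\&=m(m+1)q\,\mathbb E_*[\mathbf 1_E\,\tau(w_m)\tau(w_{m+1})]\\&\geq m(m+1)q\,\mathbb E_*[\mathbf 1_Eh^2]>0.\end{aligned} \tag{A.7}$$

For $m\geq3$ the left side equals $c_mc_{m-1}Q_{m-1}(V_{m-1})$. So $m-1$ is active and $c_{m-1}$ has the sign of $c_m$. Downward induction from Step 1 proves the claim.

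In class 3 size two cannot be active, so result 3 is proved.

From here on we work in class 2. Applying (A.7) with $m=2$ gives

$$(TQ)_1\neq0. \tag{A.8}$$

Put $b_m=c_m$ if $m$ is active and $b_m=0$ otherwise. As there are no ties, $(TQ)_m=b_mQ_m$ on all of $W^m$ for $m\geq2$.

Let $Q^{[m]}$ have level $m$ equal to $Q_m$ and all other levels zero, and put $R^m=e^{-T}Q^{[m]}$. For $2\leq n\leq m$, iteration gives

$$R^m_n=\lambda_{mn}Q_n,\qquad R^m_1=-\frac{\lambda_{m2}}{m-1}(TQ)_1,\qquad\lambda_{mn}=\frac{\prod_{j=n}^{m-1}(-b_j)}{(m-n)!}, \tag{A.9}$$

where an empty product is one.

**Step 3: $c_2<0$ is impossible.** If $c_2<0$, every $\lambda_{mn}$ is non-negative by Step 2. On levels two and above, $\hat Q=\sum_{m\geq2}DR^m$ is therefore a non-negative measure, possibly infinite. By (A.3) and monotone convergence, $S_{\tilde\rho}\hat Q=S_\rho Q$ on those levels.

Under $\tilde\rho$, a list of length at least two retains at least two entries with probability at least $(\inf\tilde\rho)^2$. So $\hat Q$ has finite total mass on those levels. Its level two is $(\sum_m\lambda_{m2})(DQ)_2$ and $Q_2\neq0$, so $\sum_m\lambda_{m2}<\infty$.

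By (A.9), the series defining $\hat Q$ thus converges in total variation on all non-empty lists. Since $S_{\tilde\rho}$ is a Markov kernel, we may apply it term by term. This gives $S_{\tilde\rho}\hat Q=S_\rho Q=S_{\tilde\rho}\tilde Q$ on non-empty lists. Lemma 1 now yields

$$\tilde Q_1=\hat Q_1=-\Big(\sum_{m\geq2}\frac{\lambda_{m2}}{m-1}\Big)(1+\tau)(TQ)_1.$$

The sum is at least $\lambda_{22}=1$. By (A.8), $\tilde Q_1\neq0$, a contradiction.

**Step 4: $c_2>0$ is impossible.** Let $c_2>0$, and suppose first that $\mathcal M$ is unbounded. Then $\gamma=\tilde\gamma$ by Lemma 3, so (A.5) also holds with the structures exchanged. The exchange reverses the sign of the numerator of $c_2$. It preserves the sign of the denominator, because $\kappa\tilde\kappa>0$. Steps 1–3 applied to the exchanged pair give a contradiction.

Suppose instead that $\mathcal M$ is bounded, so that $Q$ has finitely many non-zero levels. Let $R=e^{-T}Q$. By (A.3), (A.4) and Lemma 1, $\tilde Q=DR$ on non-empty lists. Hence $R_1=0$ and $R_n\geq0$ for $n\geq2$. By (A.9) we can write $R_n=\ell_nQ_n$ with $\ell_n\geq0$ for $n\geq2$. Set

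$$\eta_n=\frac{\ell_n\prod_{j=2}^{n-1}b_j}{(n-2)!},$$

which is non-negative by Step 2. Levels two and one of $Q=e^TR$ read

$$Q_2=\Big(\sum_{n\geq2}\eta_n\Big)Q_2,\qquad Q_1=\Big(\sum_{n\geq2}\frac{\eta_n}{n-1}\Big)(TQ)_1.$$

The first equation gives $\sum_n\eta_n=1$. The second and (A.8) then give $Q_1\neq0$, a contradiction.

Since size two is active, $c_2\neq0$. Steps 3 and 4 therefore prove result 2. ∎

### Proof of Proposition 2

Take a second structure with the same reduced form. If $m\in\mathcal M$ and $\pi(m)\neq\tilde\pi(m)$, Lemma 2 gives (4.1) with $f$ a multiple of $\tau$. So $\pi=\tilde\pi$ at every separated size, and the three-size property applies. ∎

### Proof of Proposition 3

Put $H_m=0$ for $m\notin\mathcal M$, and let $k_{nm}=\mathbb P[N=n,M=m\mid N\geq1]$. When $N\geq2$, draw an ordered pair of distinct observed members at random.

For $E\subseteq V_2$, let $\mu_n(E)$ be the probability, given $N\geq1$, that $N=n$ and the pair's characteristics lie in $E$. Let $\mu_n'(E)$ be the integral of $\varphi$ over the same event. Both are determined by the reduced form. By Assumption 3,

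$$\mu_n=\sum_{m\geq n}k_{nm}H_m,\qquad\mu'_n=\sum_{m\geq n}k_{nm}\pi(m)H_m.$$

Since $k_{mm}>0$ on $\mathcal M$, the set $\mathcal M$ is finite exactly when $\mu_n=0$ for all large $n$. It is therefore finite in every structure with this reduced form. Downward induction gives

$$\mathcal H_n\triangleq\operatorname{span}\{\mu_j:j>n\}=\operatorname{span}\{H_m:m>n\},$$

and hence $\mu_n'-\pi(n)\mu_n\in\mathcal H_n$. The same holds for $\tilde\pi$, so

$$(\pi(n)-\tilde\pi(n))\mu_n\in\mathcal H_n.$$

At each of the three largest $n\in\mathcal M$, linear independence gives $H_n\notin\mathcal H_n$, and so $\mu_n\notin\mathcal H_n$. Thus $\pi=\tilde\pi$ at three sizes, and $\theta=\tilde\theta$. ∎

### Proof of Proposition 4

For a polynomially bounded sequence $t=(t_m)_{m\geq2}$, define

$$\mathcal B[t]_n=\frac{1}{\mathbb P[N\geq1]}\sum_{m\geq n}\binom{m-2}{n-2}\rho^n(1-\rho)^{m-n}t_m.$$

This map is injective, by Lemma 1 with $W$ a single point and indices shifted by two. We have $v_m\leq m^2\mathbb E|x_1|$. Counting the samples which contain a given pair and using (2.2) gives

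$$A=\mathcal B[v_m],\qquad B=\mathcal B[\pi(m)v_m].$$

The identities $(n-1)\binom{m-2}{n-1}=(m-n)\binom{m-2}{n-2}$ and $(n-1)\binom{m-1}{n-1}=(m-1)\binom{m-2}{n-2}$ give, respectively,

$$\mathcal B[(m-1)t_m]_n=(n-1)\big(\mathcal B[t]_n+a\,\mathcal B[t]_{n+1}\big), \tag{A.10}$$

$$\rho\,\mathcal B[(m-1)t_{m+1}]_n=(n-1)\mathcal B[t]_{n+1}. \tag{A.11}$$

*Result 1.* Multiply $(m-1+\beta)\pi(m)=\gamma(m-1)-\delta$ by $v_m$, apply $\mathcal B$ and use (A.10). This gives

$$(n-1)(B_n+aB_{n+1})+\beta B_n=\gamma(n-1)(A_n+aA_{n+1})-\delta A_n,$$

which is (5.1).

By (A.10) and (A.11), the five coordinate sequences of $(n-1)\mathbf r_n$ span the image under $\mathcal B$ of the span of

$$v_m,\quad(m-1)v_m,\quad\pi(m)v_m,\quad(m-1)v_{m+1},\quad(m-1)\pi(m+1)v_{m+1}.$$

We have $v_m=(m-1+\beta)u_m$ and $\pi(m)v_m=\gamma v_m-\kappa u_m$, with $\kappa\neq0$. So these five sequences have the same span as the coordinates of

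$$\big(u_m,\ mu_m,\ m^2u_m,\ (m-1)u_{m+1},\ m(m-1)u_{m+1}\big). \tag{A.12}$$

The rank condition follows from the injectivity of $\mathcal B$.

*Result 2.* For large $K$, the vectors $\mathbf r_2,\dots,\mathbf r_K$ span $\mathbb R^5$. The estimator is then a function of finitely many i.i.d. sample means which is smooth near their expectations. By (5.1) it equals the true parameter at those expectations.

The summands have finite variance. This is because the coefficients in (2.2) are bounded, the errors have bounded conditional variance, and

$$\mathbb E\Big[\mathbf 1\{N=n\}\sum_is_ix_i^2\Big]\leq n\,\mathbb E[x_1^2].$$

The central limit theorem and the delta method give the result.

*Result 3.* Take $m_1<\dots<m_5$ in $\mathcal M$. Form the determinant of the rows (A.12) at

$$(j_1,\dots,j_5)=(m_2-1,\ m_3-1,\ m_3,\ m_4,\ m_5).$$

These indices are strictly increasing and at least two. Row $j$ equals

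$$u_j(1,j,j^2,0,0)+(j-1)u_{j+1}(0,0,0,1,j).$$

Expanding by multilinearity gives a monomial $\prod_iu_{j_i+e_i}$ for each $e\in\{0,1\}^5$. Distinct $e$ give distinct monomials, because $j_i+e_i$ is non-decreasing in $i$.

The choice $e=(1,1,0,0,0)$ gives $u_{m_2}u_{m_3}^2u_{m_4}u_{m_5}$. Its coefficient is, up to sign, $(m_2-2)(m_3-2)$ times two Vandermonde determinants, and so is non-zero. This monomial survives when we set $u_m=0$ for $m\notin\mathcal M$. The determinant is therefore a non-zero polynomial in finitely many of the $v_m$, $m\in\mathcal M$, and the rank is five wherever it does not vanish. ∎
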